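\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\eop}{\hfill$\blacksquare$}
\newcommand{\up}{\Upsilon}
\newcommand{\indc}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Evolutionary vaccination games: a short proof of the ODE approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of the ODE approximation}
\institute{}
\maketitle

\begin{abstract}
Singh, Agarwal, Shubham and Kavitha analyse a vaccination game in a growing population through an approximating ODE. We give a short, self-contained proof of their approximation theorem. We rescale the population counts and form the proportions only after passing to the limit, so that one variance bound is the only probabilistic estimate required. The proof covers every measurable vaccination response when the system freezes at a small population threshold, as in their model. For their three continuous responses, a supplementary argument allows any threshold. Where the response is discontinuous, the ODE is read in the sense of Krasovskii, and we show that the theorem can fail otherwise. We also give a direct proof of their criterion for a vaccinating evolutionary stable strategy, for an endemic disease without excess deaths.

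\keywords{Vaccination games \and Epidemic \and Stochastic approximation \and Fluid limit \and ESS}
\end{abstract}

\section{Introduction}

The outcome of a vaccination drive depends on how people react to the numbers already infected and vaccinated. The authors in \cite{SASK} model this feedback by an SIS epidemic with births, deaths and state-dependent vaccination decisions. Their main result, \cite[Theorem 1]{SASK}, connects the random proportions to an ODE. The proportions follow a solution over finite time windows, and they converge to an asymptotically stable set if they keep returning to a compact part of its domain of attraction. The study of evolutionary stability in \cite{SASK} rests on this approximation, as does the later model with influencers in \cite{SK}.

The original proof writes the proportions as a stochastic approximation scheme. The next population size then appears in a denominator, which produces a bias. Three lemmas control the denominator, the bias and the second moments. A martingale maximal inequality and a four-term estimate give equicontinuity in an extended sense, and convergence is then quoted from \cite{KY}. The shortest general route that we know, \cite[Chapter 2]{Borkar}, uses martingale convergence and Gronwall's inequality, and requires a Lipschitz drift. Discontinuous drifts are treated through differential inclusions and chain transitive sets in \cite{BHS}; see also \cite{BS,VDKR}. Growing populations are studied by stochastic approximation in \cite{BST}.

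We avoid the stochastic approximation scheme altogether. \textit{The counts change by at most one per transition, and their mean change is exactly a function of the proportions.} So the rescaled counts are $1$-Lipschitz, there is no bias, and the noise is an unweighted sum, which obeys the strong law. The ODE follows from the quotient rule in logarithmic time. \textit{We use no martingale convergence theorem, maximal inequality, Gronwall estimate or result on stochastic approximation.} The whole proof, including the convergence step that \cite{SASK} quotes, is Appendix A.

The ingredients are classical, and our contribution is to show that they suffice. The rescaling is the fluid limit of \cite{Kurtz,Dai}. For urns, counts are normalised by the number of draws in \cite{LP}, and a fluid limit for large initial size appears in \cite[Section 6]{GG}. The proof of the strong law along squares is Rajchman's (see \cite{Chung}). The convexity step is standard for differential inclusions \cite{BHS}, and the final excursion argument goes back to Kushner and Clark \cite{KC}.

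Two points left informal in \cite{SASK} need a precise reading. First, the system freezes at a threshold that is only described as small. Our finite-window statement uses an explicit bound on it, which we then remove for the three continuous policies. Second, the response may be discontinuous, and then the ODE need not have solutions in the ordinary sense. We use the standard Krasovskii convention, which changes nothing for continuous responses. Lastly, we reprove the criterion for evolutionary stability \cite[Theorem 5]{SASK} under its original assumptions, without Lyapunov functions or tables of attractors.

\section{Problem description and background}

We recall the model of \cite{SASK}. There are $S$ susceptible, $I$ infected and $V$ vaccinated individuals, with $N=S+I+V$ and a fixed initial state of size $N(0)$. Put
$$\theta=I/N,\qquad \psi=V/N,\qquad \phi=1-\theta-\psi,$$
so that $(\theta,\psi)$ lies in the triangle $\Delta=\{\theta,\psi\ge0,\ \theta+\psi\le1\}$.

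Infections occur at rate $\lambda IS/N$, recoveries at rate $rI$ and births at rate $bN$. Recovered and newborn individuals are susceptible. Each individual dies at rate $d$, and an infected one at an additional rate $d_e$. Vaccination decisions occur at rate $\nu S$, and each ends in a vaccination with probability $q(\theta,\psi)$. We assume $\lambda,\nu>0$ and $b>d+d_e$.

\subsection{Responses towards vaccination}

The response $q:\Delta\to[0,1]$ can be any measurable function. The set $\Pi$ consists of three families of policies $\pi(\beta)$, $\beta\ge0$, of the form
\begin{equation}\label{eq_q}
q=\min\{1,\tilde q\},\qquad \tilde q=\beta\psi\,\kappa(\theta,\psi).
\end{equation}
Here $\kappa=1$ for follow-the-crowd agents, $\kappa=1-\psi$ for free-riding agents and $\kappa=\theta$ for vigilant agents. These responses are Lipschitz. A fourth policy, $V^2_{FC}$, multiplies a continuous response by $\indc{\theta>\Gamma}$, where $\Gamma>0$.

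\subsection{Evolutionary behaviour}

This subsection is needed only for Section \ref{sec_ess}, where $d_e=0$. At an equilibrium $(\theta,\psi)$, an agent who vaccinates with probability $p$ anticipates the cost $p\,h(\theta,\psi)$ plus a term free of $p$, where
$$h(\theta,\psi)=c_{v_1}+\min\Big\{\bar c_{v_2},\frac{c_{v_2}}{\psi}\Big\}-\frac{\lambda\theta}{\lambda\theta+\nu}\,c_{I_1}.$$
The constants are non-negative, and the minimum equals $\bar c_{v_2}$ at $\psi=0$. The set of static best responses is therefore $\{1\}$, $\{0\}$ or $[0,1]$, according as $h<0$, $h>0$ or $h=0$. As in \cite{SASK}, the equilibrium of a response means an \textit{attractor}, that is, a locally asymptotically stable rest point of the ODE below.

\begin{definition}{\bf[ESS-AS]}
Let a policy have response $q$, with value $q^*$ at its equilibrium. It is evolutionary stable against static mutations if $q^*$ is the unique static best response i) at that equilibrium, and ii) at the equilibrium of $(1-\epsilon)q+\epsilon p$, for each $p\in[0,1]$ and all sufficiently small $\epsilon>0$.
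\end{definition}

\section{Dynamics and ODE approximation}

\noindent\textbf{Transitions:} Let $X_k=(I_k,V_k,N_k)$ be the counts after the $k$-th transition; a declined vaccination also counts as a transition. Write $|\cdot|$ for the maximum norm and $E_k$ for expectation given the first $k$ transitions. The total rate is $N\varrho$, where
$$\varrho=b+d+d_e\theta+\lambda\theta\phi+\nu\phi+r\theta.$$
Hence $|X_{k+1}-X_k|\le1$ and $E_k[X_{k+1}-X_k]=f_k:=f(\theta_k,\psi_k,q(\theta_k,\psi_k))$, where $f=(f^I,f^V,f^N)$ is given by
\begin{equation}\label{eq_f}
f(\theta,\psi,p)=\frac1\varrho\Big(\lambda\theta\phi-(r+d+d_e)\theta,\ \ p\nu\phi-d\psi,\ \ b-d-d_e\theta\Big).
\end{equation}
Observe that $f$ is continuous, that it is affine in $p$, and that
\begin{equation}\label{eq_d0}
1\ \ge\ f^N\ \ge\ \delta_0:=\frac{b-d-d_e}{b+d+d_e+\lambda+\nu+r}\ >\ 0.
\end{equation}

Let $\eta_k=N_k/k$, with $\eta_0=N(0)$, and let $\up_k=(\theta_k,\psi_k,\eta_k)$, with $0/0:=0$. The system \textit{freezes} at the first $k$ with $\eta_k\le\delta$: from then on, $X_k$ and $\up_k$ are held constant. In \cite{SASK}, $\delta>0$ is a small constant, namely $2/(N(0)-1)$ with $N(0)$ large. We call $\delta$ \textit{small} if $\delta<\delta_0$.

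\medskip\noindent\textbf{The ODE:} Define
\begin{equation}\label{eq_gbar}
\bar g(\up,p)=\Big(\frac{f^I-\theta f^N}{\eta},\ \ \frac{f^V-\psi f^N}{\eta},\ \ f^N-\eta\Big).
\end{equation}
By \eqref{eq_f}, its first two components are
$$\frac{\theta\,[\lambda\phi-r-d_e-(b-d_e\theta)]}{\eta\varrho}\quad\mbox{and}\quad\frac{p\nu\phi-(b-d_e\theta)\psi}{\eta\varrho}.$$
So the ODE of \cite[equation (11)]{SASK} is
\begin{equation}\label{eq_ode}
\dot\up=\indc{\eta>\delta}\,\bar g(\up,p),\qquad p=q(\theta,\psi).
\end{equation}
For $y\in\Delta$, let $Q(y)$ be the closed interval with end points
$$\lim_{\varepsilon\downarrow0}\ \inf_{|y'-y|<\varepsilon}q(y')\qquad\mbox{and}\qquad\lim_{\varepsilon\downarrow0}\ \sup_{|y'-y|<\varepsilon}q(y').$$
A \textit{solution} is a locally Lipschitz path in $\Delta\times[0,\infty)$ that, for almost every $t\ge0$, satisfies \eqref{eq_ode} with some $p\in Q(\theta,\psi)$. This is Krasovskii's convention (see \cite{BS}), applied to $q$. \textit{If $q$ is continuous, in particular for every policy in $\Pi$, then $Q=\{q\}$ and these are the ordinary solutions.}

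The assumption of \cite{SASK}, with its terms spelled out, is the following.

\begin{itemize}
\item[\bf A.] The set $A$ is locally asymptotically stable: for each $\varepsilon>0$ there is a $\gamma>0$ such that every solution starting at distance at most $\gamma$ from $A$ stays within $\varepsilon$ of $A$ and converges to $A$. Let $D_A$ be the set of states from which every solution converges to $A$. With probability $\rho_A>0$, the sequence $(\up_k)$ visits a compact set $S_A\subset D_A$ infinitely often.
\end{itemize}

The main result is \cite[Theorem 1]{SASK} (proof in Appendix A).

\begin{theorem}\label{thm_main}
Let $q$ be measurable, and let $t_k=\sum_{i=1}^k1/(i+1)$.

\noindent i) Under assumption {\bf A}, $\up_k\to A$ with probability at least $\rho_A$.

\noindent ii) Let $\delta$ be small. Almost surely, there are a sub-sequence $(k_m)$ and a solution $\up_*$ of \eqref{eq_ode} with $\up_*(0)=\lim_m\up_{k_m}$ such that, for every $T>0$,
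$$\sup_{k:\ t_k\in[t_{k_m},\,t_{k_m}+T]}\big|\up_k-\up_*(t_k-t_{k_m})\big|\to0\quad\mbox{as }m\to\infty.$$
Moreover, $(k_m)$ can be extracted from any given sub-sequence. \eop
\end{theorem}

\noindent\textbf{Remarks:} Part i) holds for every $\delta>0$, and part ii) does not need {\bf A}. If $\delta$ is not small, the same proof gives part ii) with $\indc{\eta\ge\delta}$ in \eqref{eq_ode} on the paths that never freeze. For policies in $\Pi$, Lemma \ref{lem_anydelta} below supplies a sub-sequence that works without this change.

For $V^2_{FC}$, the convention on $q$ matters at no more than one point of $\Delta$. Indeed, $\dot\theta=0$ at almost every time at which $\theta=\Gamma$, and for $\eta>\delta$ this determines $\psi$. For general measurable $q$, some convention is unavoidable, because the limit can sit at a discontinuity (a phenomenon also studied in \cite{VDKR}). The following is proved in Appendix B.

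\begin{lemma}\label{lem_example}
Let $q=\indc{\psi<\bar\psi}$ with $0<\bar\psi<\nu/(\nu+b)$. Let $I(0)=0$ and $\delta=2/(N(0)-1)$, with $N(0)$ large. If solutions are required to have $p=q(\theta,\psi)$ almost everywhere, then the conclusion of part ii) fails with positive probability. \eop
\end{lemma}

Assumption {\bf A} does not exclude this example, since it always holds with $A$ equal to the whole state space.

\section{Limit proportions and ODE attractors}

The results of this section are not used in the proof of Theorem \ref{thm_main}. Removing the positive factor $1/(\eta\varrho)$ by a change of time gives the planar system
\begin{equation}\label{eq_plane}
\dot\theta=\theta\,[\lambda\phi-r-b-d_e(1-\theta)],\qquad \dot\psi=q\nu\phi-(b-d_e\theta)\psi.
\end{equation}
The remaining equation is $\dot\eta=f^N-\eta$. So, for small $\delta$, the attractors of \eqref{eq_ode} are those of \eqref{eq_plane}, completed by $\eta=f^N$. Both lemmas below are proved in Appendix B.

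\begin{lemma}{\bf[Arbitrary threshold]}\label{lem_anydelta}
For a policy in $\Pi$ and any $\delta>0$, almost surely there is a sub-sequence along which the convergence in Theorem \ref{thm_main} ii) holds, with a constant solution $\up_*$ of \eqref{eq_ode}. \eop
\end{lemma}

Now let $d_e=0$, and put
$$\rho=\frac{\lambda}{r+b},\qquad\mu=\frac b\nu,\qquad(\theta_E,\psi_E)=\Big(1-\frac1\rho-\frac1{\mu\rho},\ \frac1{\mu\rho}\Big).$$

\begin{lemma}{\bf[Attractor under mutation]}\label{lem_attr}
Let $d_e=0$ and $\mu\rho>\mu+1$, and consider a policy in $\Pi$ with $\tilde q(\theta_E,\psi_E)>1$. For all sufficiently small $\epsilon\ge0$ and all $p\in[0,1]$, the system \eqref{eq_plane} with response $q_\epsilon=(1-\epsilon)q+\epsilon p$ has exactly one attractor,
$$(\theta_\epsilon,\psi_\epsilon)=\Big(1-\frac1\rho-\frac c{\mu\rho},\ \frac c{\mu\rho}\Big),$$
where $c=1-\epsilon+\epsilon p$. \eop
\end{lemma}

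\section{Evolutionary stable vaccination responses}\label{sec_ess}

Let $h_m=h(1-1/\rho,0)$ be the value of $h$ at the endemic state in which nobody is vaccinated, and let $\delta$ be small. We obtain \cite[Theorem 5]{SASK} in the following form (proof in Appendix C).

\begin{theorem}{\bf[Vaccinating ESS-AS]}\label{thm_ess}
Let $d_e=0$, $\rho>1$, $h_m<0$ and $\pi\in\Pi$. Some $\pi(\beta)$ is an ESS-AS if and only if
\begin{equation}\label{eq_ess}
\mu\rho>\mu+1\quad\mbox{and}\quad h(\theta_E,\psi_E)<0.
\end{equation}
Every such ESS-AS has equilibrium $(\theta_E,\psi_E)$ and $q^*=1$. Under \eqref{eq_ess}, $\pi(\beta)$ is an ESS-AS whenever $\tilde q(\theta_E,\psi_E)>1$, which holds for all large $\beta$. \eop
\end{theorem}

\noindent\textbf{Remarks:} The statement in \cite{SASK} also asks for a $\beta^*$ with $q=1$ and $\tilde q\ne1$ at equilibrium. By the last sentence of the theorem, this follows from \eqref{eq_ess}.

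\section{Conclusions}

The error terms in the original analysis come from forming the proportions before taking the limit. In the opposite order, the approximation theorem needs only a strong law, compactness of Lipschitz functions and one excursion argument. The proof uses little about the epidemic: bounded jumps, linear growth of the population in the number of transitions, and a mean jump determined by the proportions. Like \cite{SASK}, we take the recurrence in assumption {\bf A} as a hypothesis.

\section*{Appendix A: ODE approximation related proofs}

\begin{lemma}\label{lem_fluid}
On almost every path that never freezes, every sequence of integers $n\to\infty$ has a sub-sequence along which
\begin{equation}\label{eq_lim}
\up_{\lfloor ne^t\rfloor}\to z(t)\quad\mbox{uniformly on bounded sets of }t\ge0.
\end{equation}
The \emph{limit path} $z=(\theta,\psi,\eta)$ is locally Lipschitz and has $\eta\ge\max\{\delta,\delta_0\}$. For almost every $t$, it satisfies $\dot z=\bar g(z,p)$ with some $p\in Q(\theta,\psi)$.
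\end{lemma}

\noindent\textbf{Proof:} Let $M_k=X_k-X_0-\sum_{j<k}E_j[X_{j+1}-X_j]$. Each coordinate of $M_k$ is a sum of $k$ orthogonal terms bounded by $2$, so its second moment is at most $4k$. Hence $E\sum_j|M_{j^2}/j^2|^2<\infty$, and $M_{j^2}=o(j^2)$ almost surely. Since $|M_k-M_{j^2}|\le4j$ for $j^2\le k<(j+1)^2$, we get $M_k=o(k)$. Thus, on almost every path that never freezes,
\begin{equation}\label{eq_lln}
X_k=\sum_{j<k}f_j+o(k).
\end{equation}
Fix such a path. The rest of the argument is deterministic.

Interpolate $X$ linearly between integers. The functions $s\mapsto X_{ns}/n$ on $[1,\infty)$ are $1$-Lipschitz and bounded at $s=1$. By the Arzel\`a--Ascoli theorem, a sub-sequence converges locally uniformly to a $1$-Lipschitz function $x=(x^I,x^V,x^N)$. From $N_k>\delta k$, \eqref{eq_d0} and \eqref{eq_lln}, we have $x^N(s)\ge\max\{\delta,\delta_0\}\,s$. We may therefore take ratios, which gives \eqref{eq_lim} with
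\begin{equation}\label{eq_z}
z(t)=\Big(\frac{x^I(s)}{x^N(s)},\ \frac{x^V(s)}{x^N(s)},\ \frac{x^N(s)}{s}\Big),\qquad s=e^t.
\end{equation}

The Lipschitz function $x$ is differentiable at almost every $s$. Fix such an $s$, let $(\theta,\psi,\eta)=z(\log s)$, and let $K$ be the closed segment $\{f(\theta,\psi,p):p\in Q(\theta,\psi)\}$. For $w>s$, \eqref{eq_lln} gives
$$\frac{x(w)-x(s)}{w-s}=\lim_n\ \frac1{\lfloor nw\rfloor-\lfloor ns\rfloor}\sum_{\lfloor ns\rfloor\le j<\lfloor nw\rfloor}f_j.$$
Let $\varepsilon>0$. If $w$ is close to $s$ and $n$ is large, then by \eqref{eq_lim} every $(\theta_j,\psi_j)$ in this sum is so close to $(\theta,\psi)$ that $f_j$ is within $\varepsilon$ of $K$. Since $K$ is convex, the average is also within $\varepsilon$ of $K$. Hence $x'(s)\in K$, that is, $x'(s)=f(\theta,\psi,p)$ for some $p\in Q(\theta,\psi)$. Differentiating \eqref{eq_z}, with $ds/dt=s$ and $s/x^N=1/\eta$, gives exactly \eqref{eq_gbar}. \eop

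\medskip\noindent\textbf{Proof of Theorem \ref{thm_main}:} On a path that freezes, $\up_k$ is eventually equal to a state with $\eta\le\delta$, and this state is a constant solution. This gives part ii). If the state lies in $S_A\subset D_A$, then it is at distance zero from $A$, so $\up_k\to A$. It remains to consider the paths of Lemma \ref{lem_fluid}.

\smallskip\noindent\textbf{Part ii):} Apply the lemma to the given sub-sequence. Its limit path has $\eta\ge\delta_0>\delta$, so $\up_*:=z$ is a solution. Since $t_k-\log k$ converges,
$$\sup_{k\ge n}\big|(t_k-t_n)-\log(k/n)\big|\to0\quad\mbox{as }n\to\infty.$$
Now use \eqref{eq_lim} at $t=\log(k/n)$ and the uniform continuity of $z$ on $[0,T+1]$.

\smallskip\noindent\textbf{Part i):} A limit path becomes a solution if we hold it constant from the first time, if any, at which $\eta=\delta$. This solution converges to $A$ when it starts in $D_A$. Therefore:
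\begin{itemize}
\item[$(*)$] If a limit path has $z(0)\in D_A$, then for each $\gamma>0$ there is a $T\ge0$ such that $\dist(z(T),A)<\gamma$ and $z$ agrees with a solution on $[0,T]$.
\end{itemize}
Suppose that $S_A$ is visited infinitely often, and let $a_k=\dist(\up_k,A)$. A limit path along the visiting times starts in $S_A$. So $(*)$ and \eqref{eq_lim} give $\liminf a_k=0$.

Assume that $\limsup a_k>2\varepsilon>0$, and take $\gamma<\varepsilon$ as in {\bf A}. Looking at the last visit to $[0,\gamma]$ before a value above $2\varepsilon$, we find arbitrarily large $n$, each with an $l>n$, such that
\begin{equation}\label{eq_exc}
a_n\le\gamma,\qquad a_k>\gamma\ \mbox{ for }n<k\le l,\qquad a_l>2\varepsilon.
\end{equation}
Take a limit path $z$ along these $n$. Both $\up_n$ and $\up_{n+1}$ tend to $z(0)$, so $\dist(z(0),A)=\gamma$. Hence $z(0)\in D_A$, the time $T$ in $(*)$ is positive, and $z$ stays within $\varepsilon$ of $A$ on $[0,T]$. Put $n'=\lfloor ne^T\rfloor$. For large $n$ in the sub-sequence we have $n'>n$, and \eqref{eq_lim} gives
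$$a_k<2\varepsilon\ \mbox{ for }n\le k\le n',\qquad a_{n'}<\gamma.$$
The first inequality forces $n'<l$, and then the second contradicts \eqref{eq_exc}. Thus $a_k\to0$ on almost every path that visits $S_A$ infinitely often. \eop

\section*{Appendix B: ODE related proofs}

\noindent\textbf{Proof of Lemma \ref{lem_example}:} For large $N(0)$ we have $\delta\le\delta_0/2$. By \eqref{eq_d0}, freezing at step $k$ requires the third coordinate of $M_k$ to be at most $-N(0)-\delta_0k/2$. By the Azuma--Hoeffding inequality, the probability of freezing is at most
$$\sum_{k\ge1}\exp\Big(-\frac{(N(0)+\delta_0k/2)^2}{8k}\Big),$$
which is less than one for large $N(0)$.

On almost every path that never freezes, each limit point of $(\up_k)$ has $\theta=0$ and $\delta_0\le\eta\le1$. A solution from such a point retains both properties. If it has $p=q$ almost everywhere, then for some constant $a>0$ and almost every $t$,
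$$\dot\psi\ge a\ \mbox{ if }\psi<\bar\psi,\qquad\dot\psi\le-a\ \mbox{ if }\psi\ge\bar\psi.$$
Since $\dot\psi=0$ almost everywhere on $\{t:\psi(t)=\bar\psi\}$, this set is null. So $|\psi-\bar\psi|$ has derivative at most $-a$ almost everywhere. As $|\psi-\bar\psi|\le1$, no such solution exists on $[0,T]$ for $T>1/a$. \eop

\medskip\noindent\textbf{Proof of Lemma \ref{lem_anydelta}:} We first show, by Dulac's method, that \eqref{eq_plane} has no periodic orbit in $\Delta$. The sides $\theta=0$ and $\psi=0$ are invariant, and $\dot\phi>0$ on the side $\phi=0$. So a periodic orbit would lie in the interior. There, the vector field divided by $\theta\psi\phi$ is
$$\Big(\frac{\lambda-d_e}{\psi}-\frac{r+b+d_e\psi}{\psi\phi},\ \ \ \frac\nu\theta\,\frac q\psi-\frac{b-d_e\theta}{\theta\phi}\Big).$$
By \eqref{eq_q}, $q/\psi$ is non-increasing in $\psi$. So this locally Lipschitz field has negative divergence almost everywhere. Its flux across a periodic orbit would be zero, contradicting Green's theorem.

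Paths that freeze were treated in Appendix A, so take a path of Lemma \ref{lem_fluid}. The equation $\dot z=\bar g(z,q)$ is locally Lipschitz for $\eta>0$ and has unique solutions. By \eqref{eq_lim}, the compact set $L$ of limit points of $(\up_k)$ is forward invariant under it.

The Poincar\'e--Bendixson theorem \cite[Chapter VII]{Hartman} states that, for a Lipschitz planar field, the limit set of a bounded forward orbit contains a rest point or is a periodic orbit. So $L$ contains a point whose first two coordinates are a rest point of \eqref{eq_plane}. From this point $(\theta,\psi)$ stays fixed and $\eta\to f^N$. Hence $L$ contains a zero of $\bar g(\cdot,q)$. A limit path along a sub-sequence converging to this zero is constant, and it solves \eqref{eq_ode} whatever the value of the indicator. Conclude as in part ii) of Theorem \ref{thm_main}. \eop

\medskip\noindent\textbf{Proof of Lemma \ref{lem_attr}:} The system is
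\begin{equation}\label{eq_plane0}
\dot\theta=\lambda\theta(\phi-1/\rho),\qquad\dot\psi=\nu(q_\epsilon\phi-\mu\psi).
\end{equation}
For small $\epsilon$, the point $(\theta_\epsilon,\psi_\epsilon)$ is interior and $q_\epsilon\equiv c$ near it. It is a rest point, and the Jacobian there is
$$\begin{pmatrix}-\lambda\theta_\epsilon&\ -\lambda\theta_\epsilon\\-\nu c&\ -\nu(c+\mu)\end{pmatrix}.$$
The trace is negative and the determinant is $\lambda\theta_\epsilon\nu\mu>0$, so the point is an attractor. Every rest point has $\theta=0$ or $\phi=1/\rho$, which leaves three cases.

\smallskip\noindent$\bullet$ If $\phi=1/\rho$ and $\psi>0$, then $q_\epsilon/\psi=\mu\rho$. Along this line, $q_\epsilon/\psi$ is non-increasing in $\psi$ by \eqref{eq_q}, and it equals $c/\psi$ near $\psi_\epsilon$. So $\psi=\psi_\epsilon$.

\noindent$\bullet$ If $\theta=0$, then $\mu(1-\phi)=q_\epsilon\phi\le\phi$, so $\phi\ge\mu/(\mu+1)>1/\rho$. A small positive $\theta$ grows exponentially, so the point is unstable.

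\noindent$\bullet$ At $(1-1/\rho,0)$ we have $\beta\kappa\ge\beta\kappa(\theta_E,\psi_E)>1/\psi_E=\mu\rho$. For small $\epsilon$, this gives $(1-\epsilon)\beta\kappa\phi>\mu$ there. A small positive $\psi$ grows exponentially, so the point is not an attractor. \eop

\section*{Appendix C: ESS related proofs}

\noindent\textbf{Proof of Theorem \ref{thm_ess}:} Let $\pi(\beta)$ be an ESS-AS with equilibrium $(\theta,\psi)$. The best response is unique, so either $q^*=0$ and $h>0$, or $q^*=1$ and $h<0$. We use \eqref{eq_plane0} with $\epsilon=0$.

If $q^*=0$, then $\psi=0$. The origin is unstable because $\rho>1$, so $\theta=1-1/\rho$. But then $h=h_m<0$, a contradiction. Hence $q^*=1$ and $h<0$. Since $h\ge0$ when $\theta=0$, we have $\theta>0$. Thus $\phi=1/\rho=\mu\psi$, and the equilibrium is $(\theta_E,\psi_E)$ with $\theta_E>0$. This gives \eqref{eq_ess}.

Conversely, assume \eqref{eq_ess}. Then $(\theta_E,\psi_E)$ is interior, so $\tilde q(\theta_E,\psi_E)>1$ for all large $\beta$. Take any $\beta$ with this property. By Lemma \ref{lem_attr}, the equilibrium is $(\theta_E,\psi_E)$ with $q^*=1$, and the equilibrium under mutation tends to it as $\epsilon\to0$. By continuity, $h(\theta_\epsilon,\psi_\epsilon)<0$ for all small $\epsilon\ge0$. So the unique best response remains $1$. \eop

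\end{document}
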